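# Tight Quantum Query Bounds for Classification Bandits With and Without a Promised Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

In a classification bandit, an agent decides with error probability $\delta$ whether at least $L$ of $K$ Bernoulli arms have mean at least $\xi$. Tabata et al. (2023) attained the optimal classical coefficient of $\log(1/\delta)$. On positive models whose means are $\Delta$-far from $\xi$, its worst-case order is $L/\Delta^2$. We determine how far this can be improved when arms may be queried in superposition. For $\xi\in[1/4,3/4]$ and given $\Delta,\delta\le 1/10$, the optimal worst-case expected number of queries on these models is

$$\Theta\left(\frac{\sqrt{K\min\{L,\;K-L+1+\log(1/\delta)\}}+\log(2L)\log(1/\delta)}{\Delta}\right),$$

with universal constants. If correctness is required only on models with margin $\Delta$, the same formula holds without the factor $\log(2L)$. As a tool, we show that any $T$-query quantum algorithm on bits can be run on arms with margin $\Delta$, to accuracy $\delta$, with $O((T+\log(1/\delta))/\Delta)$ queries.

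## 1 INTRODUCTION

We study the classification bandit problem of Tabata et al. (2021, 2023). There are $K$ arms with unknown means. The model is *positive* if at least $L$ means reach a threshold $\xi$, and *negative* otherwise. The agent must tell which, with error probability at most $\delta$.

The P-Tracking algorithm of Tabata et al. (2023) uses $(Q^*(\boldsymbol\mu)+o(1))\log(1/\delta)$ expected samples on non-degenerate models, where $Q^*$ is the constant in the lower bound of Garivier and Kaufmann (2016). If exactly $L$ arms are good, each with mean $\xi+\Delta$, then $Q^*$ has order $L/\Delta^2$. Any one of these arms could overturn the answer, so each needs its own evidence of size $\log(1/\delta)$. A promise that all means are $\Delta$-far from $\xi$ saves only a constant factor.

The leading term can therefore improve only under stronger access to the arms. We ask how much it improves under quantum access, which is available when rewards are produced by a computation.

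**Example 1.1.** (Simulation study) *A design is approved if it is reliable in at least $L$ of $K$ scenarios. A randomized simulator reports success or failure, and it can be run on a superposition of scenarios and random seeds.*

**Example 1.2.** (Testing quantum programs) *A collection of $K$ quantum circuits is accepted if at least $L$ of them pass a check with probability at least $\xi$. Some pass probabilities may be very close to $\xi$, and the verdict must remain valid in that case.*

Wang et al. (2021) obtained a quadratic speedup for best arm identification in this access model, tight up to polylogarithmic factors. Gao et al. (2026) estimate the fraction of good arms under a margin promise, and Senge (2026) reports a version without their logarithmic composition overhead. More generally, Høyer et al. (2003), Buhrman et al. (2007), Belovs et al. (2024) and Belovs and Jeffery (2025) developed quantum computation on noisy bits without logarithmic overhead. Under a margin promise, this line of work solves our problem with $O(\sqrt{K\min\{L,K-L+1\}}/\Delta)$ queries at constant error. Amplification then *multiplies* that cost by $\log(1/\delta)$. We know of no earlier bound of better order.

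Two results suggest that the product is wasteful. For noiseless bits, the dependence on $\delta$ is additive (Buhrman et al., 1999; de Wolf, 2008). Also, Sherstov (2013) made any bounded polynomial of degree $T$ robust to noisy inputs, with error $\delta$, in degree $O(T+\log(1/\delta))$. His theorem produces a polynomial rather than an algorithm, and it needs a margin.

Our contributions are the following. They hold for all $K$ and $L$, for $\xi\in[1/4,3/4]$, and for $\Delta,\delta\le1/10$.

- Under a promised margin, we determine the worst-case query complexity up to universal constants, separately for positive and negative models. As $\delta\to0$, the coefficient of $\log(1/\delta)$ is $\Theta(1/\Delta)$, whatever $K$ and $L$ are.
- We do the same when the algorithm must be correct without a promised margin, as in Tabata et al. (2023). On positive models with margin $\Delta$, the coefficient becomes $\Theta(\log(2L)/\Delta)$. The classical factor $L$ can thus be reduced to its logarithm and no further.

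A byproduct is an algorithmic counterpart of Sherstov's theorem (Theorem 4). It applies to every quantum query algorithm, and it has a version that needs no margin.

## 2 QUANTUM CLASSIFICATION BANDITS

This section fixes the model and states the published results that we use. Appendix A lists the notation.

### 2.1 Problem Setting

Write $\mu_i=\sin^2\theta_i$ with $\theta_i\in[0,\pi/2]$. As in Wang et al. (2021), the arms are given by a unitary oracle $O=\sum_i|i\rangle\langle i|\otimes O_i$ with

$$O_i|0\rangle=\cos\theta_i\,|0\rangle|u_i\rangle+\sin\theta_i\,|1\rangle|v_i\rangle,$$

where $u_i,v_i$ are arbitrary unit vectors. Measuring the first qubit gives a classical reward.

A *query* applies $I$, $O$ or $O^{-1}$, as selected by a control register. Between queries, the agent may apply any oracle-independent operation, measure, and decide to stop. Let $\tau$ be the number of queries made.

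**Definition 1** (margin)**.** *A model has margin $\Delta$ if $|\mu_i-\xi|\ge\Delta$ for every $i$.*

**Definition 2** (correctness)**.** *An algorithm is $\delta$-correct if it returns the right answer with probability at least $1-\delta$ for every oracle with no mean equal to $\xi$. It is $(\Delta,\delta)$-correct if it does so for every oracle with margin $\Delta$.*

**Problem 1.** *Given $K,L,\xi,\Delta,\delta$, and under either notion of correctness, minimize $\mathrm{cost}^+$, the supremum of $\mathbb E[\tau]$ over oracles of positive models with margin $\Delta$. Likewise minimize $\mathrm{cost}^-$, defined with negative models.*

Throughout, $\xi\in[1/4,3/4]$ and $\Delta,\delta\in(0,1/10]$. The letters $c,C$ and all asymptotic notation refer to positive universal constants. We put

$$\Lambda=\log(1/\delta),\qquad B_L=\sqrt{K\min\{L,\;K-L+1+\Lambda\}}.$$

**Remark 1.** *Flipping the reward qubit and replacing $(\xi,L)$ by $(1-\xi,K-L+1)$ exchanges the two answers. Each bound on $\mathrm{cost}^+$ therefore gives a bound on $\mathrm{cost}^-$.*

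### 2.2 Known Results

A *bit algorithm* is a quantum algorithm that accesses $x\in\{0,1\}^K$ through controlled queries $|i\rangle\mapsto(-1)^{x_i}|i\rangle$.

**Fact A** (Brassard et al., 2002)**.** With $O(1/\Delta)$ queries, amplitude estimation returns $\mu_i$ to within $\Delta/3$ with probability at least $8/\pi^2$.

**Fact B** (repeated search; Boyer et al., 1998)**.** There is a bit algorithm with $O(\sqrt{KL})$ queries that either reports failure or returns $L$ distinct indices $i$ with $x_i=1$. If $x$ has at least $L$ ones, it fails with probability at most $1/100$.

**Fact C** (Paturi, 1992; Buhrman et al., 1999; de Wolf, 2008)**.** Let $f$ indicate that an $n$-bit string has at least $l$ ones, where $1\le l\le n$, and let $0<\varepsilon\le1/3$. Consider the least degree of a real polynomial within $\varepsilon$ of $f$, and the least number of queries of a bit algorithm computing $f$ with error $\varepsilon$. Both are

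$$\Theta\left(\sqrt{n\min\{l,n-l+1\}}+\sqrt{n\min\{n,\log(1/\varepsilon)\}}\right).$$

## 3 LOWER BOUND

**Theorem 1.** (Lower bound)

*(a) Every $(\Delta,\delta)$-correct algorithm has $\mathrm{cost}^+\ge c\,(B_L+\Lambda)/\Delta$.*

*(b) Every $\delta$-correct algorithm has $\mathrm{cost}^+\ge c\,(B_L+\Lambda\log(2L))/\Delta$.*

We use the polynomial method (Beals et al., 2001) at complex angles. For $x\in\mathbb R^K$, the *model $x$* is the oracle in which $O_i$ rotates one qubit by the angle $x_i$. Its means are $\sin^2x_i$.

*Proof of Theorem 1.* Assume that $\mathrm{cost}^+$ is finite. Call $x$ *rejected* if it is negative and, in case (a), also has margin $\Delta$. The next two lemmas are proved in Appendix B.1.

**Lemma 2.** (Acceptance function) *There are $N\le C\,\mathrm{cost}^+$ and an entire function $P$ on $\mathbb C^K$ with $|P(z)|\le e^{2N\|\mathrm{Im}\,z\|_\infty}$. On $\mathbb R^K$ it takes values in $[0,1]$. It is at least $0.99$ at positive models with margin $\Delta$, and at most $\delta^2$ at rejected models.*

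**Lemma 3.** (Leaving the real space) *If $x+ty$ is rejected for all $t\in[-1,1]$, then $|P(x+\mathrm iy)|\le\delta\,e^{2N\|y\|_\infty}$.*

Let $\alpha=\arcsin\sqrt\xi\in[\pi/6,\pi/3]$ and $g=5\Delta/2\le\alpha/2$. For $\theta\in[0,\pi/2]$,

$$|\sin^2\theta-\xi|=\sin(\theta+\alpha)\,|\sin(\theta-\alpha)|\ge\tfrac25|\theta-\alpha|.$$

Hence the angle $\alpha+g$ gives a mean of at least $\xi+\Delta$. Every angle of absolute value at most $\alpha-g$ gives a mean of at most $\xi-\Delta$, and this covers the interval $[\alpha-3g,\alpha-g]$.

*Step 1: the term $\Lambda$.* This is a single-arm bound, similar to that of Mande and de Wolf (2023) for phase estimation. Fix $L-1$ angles at $\alpha+g$ and $K-L$ angles at $\alpha-g$. Let the remaining angle run over the complex circle with center $\alpha+g$ and radius $3g$.

On this circle, $\log|P|\le6Ng$. At least a fraction $1/(6\pi)$ of the circle lies within $g/2$ of $\alpha-2g$. There Lemma 3 gives $\log|P|\le6Ng-\Lambda$. Since $\log|P|$ is subharmonic,

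$$\log0.99\le6Ng-\frac{\Lambda}{6\pi}.$$

As $\Lambda\ge\log10$, we obtain

$$Ng\ge c\Lambda. \tag{1}$$

*Step 2: the term $B_L$.* For $s\in\{\pm1\}^K$, expand

$$P(\alpha\mathbf1+tgs)=\sum_{j\ge0}t^jp_j(s),$$

where $p_j$ is a real polynomial of degree at most $j$. Cauchy's estimate on $|t|=e$ gives $|p_j(s)|\le e^{2eNg-j}$. Put $D=\lceil2eNg+2\Lambda\rceil$. Then $p=\sum_{j\le D}p_j$ is within $\delta^2$ of $P(\alpha\mathbf1+gs)$, and $D\le CNg$ by (1).

The polynomial $p$ is within $0.02$ of the threshold function, so Fact C gives

$$D\ge c\sqrt{K\min\{L,K-L+1\}}.$$

If $L\le K/2$, the right side equals $cB_L$.

If $L>K/2$, fix $K-L$ variables at $-1$. The resulting polynomial is at least $0.98$ at the all-ones point, and at most $2\delta^2$ in absolute value elsewhere. After rescaling, it approximates the AND of $L$ bits to within $\delta$. Fact C gives $D\ge c\sqrt{K\min\{L,\Lambda\}}$. Adding the two bounds gives $D\ge cB_L$.

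In both cases $Ng\ge cB_L$. Together with (1), this proves (a).

*Step 3: the term $\Lambda\log(2L)$ in (b).* By (1), we may assume $L\ge500$. We construct an analytic disc centered at a positive model. At each point of its boundary, some arm has crossed the threshold, while all imaginary parts are $O(g/\log L)$. The construction adapts the standard example for the growth of the Hilbert transform's norm on $\ell_\infty^L$-valued functions.

Put $q=\pi/L$ and $b=3g/\log(1/q)\le0.6g$. For $|u|\le1$, define

$$z_j(u)=\begin{cases}\alpha+g+b\log\left(1-(1-q)\,u\,e^{-2\pi\mathrm ij/L}\right),& j\le L,\\ \alpha-g,& j>L.\end{cases}$$

The argument of the logarithm has positive real part. So $z$ is holomorphic near the closed disc, and $\|\mathrm{Im}\,z\|_\infty\le\pi b/2<g$.

Let $|u|=1$. For some $j\le L$ we have $ue^{-2\pi\mathrm ij/L}=e^{\mathrm i\psi}$ with $|\psi|\le q$. Then

$$|1-(1-q)e^{\mathrm i\psi}|^2=q^2+4(1-q)\sin^2(\psi/2)\in[q^2,2q^2],$$

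so $\mathrm{Re}\,z_j(u)\in[\alpha-2g,\alpha-1.7g]$. For $|t|\le1$, the angle $\mathrm{Re}\,z_j+t\,\mathrm{Im}\,z_j$ therefore lies in $(-\alpha,\alpha)$.

Together with the last $K-L$ arms, this makes $K-L+1$ bad arms. So $\mathrm{Re}\,z+t\,\mathrm{Im}\,z$ is negative. Its other arms may be close to the threshold, but in case (b) it is still rejected. Lemma 3 and the maximum principle give

$$0.99\le P(z(0))\le\delta\,e^{\pi bN}.$$

Thus $Ng\ge c\Lambda\log(L/\pi)$. Together with (a), this proves (b). □

## 4 AMORTIZED VERIFICATION

Algorithm 1 matches both lower bounds. It runs a verifier (Algorithm 2) for each answer. A classical thread ensures termination on models whose margin is smaller than $\Delta$.

**Algorithm 1** Amortized Verification

```
Require: K, L, ξ, Δ, δ, and whether the margin is promised
Run three threads in turn, one query at a time. Return the first answer.
  Thread 1: for j = 1, 2, ...: run Verify with error δ/2^(j+2);
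            if it accepts, answer "positive".
  Thread 2: the same on the flipped problem, answering "negative".
  Thread 3: pull all arms in turn. After n pulls of each, form intervals of
            half-width sqrt(log(8Kn²/δ)/(2n)) around the empirical means.
            When all intervals exclude ξ, answer accordingly.
```

**Algorithm 2** Verify

```
Require: K, L, ξ, Δ, error ε
if the margin is promised or log(1/ε) ≤ L then
    A ← the cheaper of Fact B (accept unless it fails)
        and Fact C with error ε/4
    Simulate A to accuracy ε/4, by Theorem 4(a) if the margin is
    promised and by Theorem 4(b) otherwise. Return its verdict.
else
    Run the simulation of Theorem 4(a) on Fact B, with accuracy 1/100.
    Reject unless it returns L distinct arms.
    Read these arms by Lemma 8 with error ε/4. Accept if all bits are 1.
```

### 4.1 Reduction to a Constant Margin

Call arm $i$ *low* if $\mu_i\le\xi$ and *high* if $\mu_i\ge\xi+\Delta$. Repeat Fact A a constant number of times, and compare the median with $\xi+\Delta/2$, all without measuring. This is a new bandit oracle, and one query to it costs $O(1/\Delta)$ original queries. Its angles $\varphi_i$ satisfy

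$$\varphi_i\le\pi/16\ \text{ for low arms},\qquad\varphi_i\ge7\pi/16\ \text{ for high arms}. \tag{2}$$

We call it the *boosted oracle*. Nothing is assumed about the other arms.

### 4.2 Simulation of Bit Algorithms

**Theorem 4.** (Simulation) *Let $A$ be a bit algorithm with $T\ge1$ queries.*

*(a) Suppose that every arm is low or high, and let $x$ indicate the high arms. The output of $A$ on $x$ can be sampled to total variation distance $\delta$ with $O((T+\Lambda)/\Delta)$ queries.*

*(b) For arbitrary means, there is a random string $x$ that is always $0$ on low arms and $1$ on high arms, such that the output of $A$ on $x$ can be sampled to total variation distance $\delta$ with $O((T+\Lambda\log\Lambda)/\Delta)$ queries.*

*In each case, the simulating circuit does not depend on the oracle.*

Making each query of $A$ accurate separately would cost order $\Lambda$ per query. We instead use a long circuit in which few queries are switched on in a typical branch, and then compress it.

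*Proof of Theorem 4.* We count boosted queries. In a unitary query circuit, multiply each query by a complex number $z$ on the subspace where its control selects $O$ or $O^{-1}$. Let $G(z)$ be the block of the resulting operator in which designated ancillas start and end in $|0\rangle$. We call this matrix polynomial the *transfer function* of the circuit. The next three lemmas are proved in Appendix B.

**Lemma 5.** (Compression) *Let $\rho,\varepsilon\in(0,1/2]$ and $\beta\ge0$. Every circuit, of any length, can be converted into one with $O((\beta+\log\frac1{\rho\varepsilon})/\rho)$ queries and the following property. Suppose that, for a given oracle, $\|G(z)\|\le e^\beta$ on $|z|=e^\rho$, and $\|G(1)-V\|\le\varepsilon$ for a unitary $V$. Then the ancilla-zero block of the new circuit is within $C\varepsilon$ of $V$.*

A *sampler* for an arm is a finite procedure that makes random choices and adaptively runs the single-arm tests of Appendix B.2. It uses a random number $\Gamma$ of queries and outputs a signed Pauli matrix $Y\in\{\pm\mathsf Z,\pm\mathsf X\}$.

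**Lemma 6.** (Samplers) *There is a universal integer $m\equiv1\pmod4$ such that, with $\lambda=\sin\frac\pi{2m}$, for every integer $J\ge1$ there is a sampler satisfying*

$$\|\mathbb E[Y]-\lambda R_i\|\le Ce^{-J},\qquad\mathbb E[e^{\kappa\Gamma}]\le1+C\kappa \tag{3}$$

*in each of the following cases:*

*(a) $\kappa=1/16$, on every low or high arm $i$;*

*(b) $\kappa=1/(8e\log(1+J))$, on every arm $i$.*

*Here $R_i$ is a Hermitian unitary $2\times2$ matrix, equal to $\mathsf Z$ for low arms and to $-\mathsf Z$ for high arms.*

Give each arm one memory qubit, initially $|0\rangle$. Let $V_1$ apply $R_i$ to the $i$-th memory qubit when $A$'s index register holds $i$ and its query control is on.

**Lemma 7.** (One query) *If (3) holds for all arms, there is a circuit whose transfer function satisfies $\|G_1(1)-V_1\|\le Ce^{-J}$, and $\|G_1(z)\|\le1+C\kappa$ on $|z|=e^{\kappa/(2m)}$.*

Defer the measurements of $A$. Let $V$ be the unitary obtained by replacing each of its queries by $V_1$. The observables $R_i$ act on different qubits and commute with every gate of $V$. We may therefore measure them first, with outcomes $(-1)^{x_i}$. This shows that $V$ runs $A$ on a random string $x$ that is $0$ on low arms and $1$ on high arms. (Keeping a random input in quantum memory is familiar from Zhandry, 2019.)

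Now replace each $V_1$ by the circuit of Lemma 7, with fresh ancillas each time. Transfer functions multiply, so

$$\|G(1)-V\|\le CTe^{-J},\qquad\|G(z)\|\le e^{C\kappa T}\quad\text{on }|z|=e^{\kappa/(2m)}.$$

Take $\varepsilon=c\delta$ and $J=\lceil\log(CT/\varepsilon)\rceil$, and apply Lemma 5. The new block is within $C\varepsilon$ of a unitary. So the ancillas end outside $|0\rangle$ with probability $O(\varepsilon)$, and the output law is within $O(\varepsilon)$ of the ideal one. This is at most $\delta$ for small $c$. The number of boosted queries is

$$O\left(T+\frac{\Lambda+\log(1/\kappa)}\kappa\right).$$

In case (a), this is $O(T+\Lambda)$. In case (b), $J=O(\Lambda+\log T)$ and $\kappa^{-1}\log(1/\kappa)=O(J)$. Moreover $\Lambda\log(\Lambda+\log T)\le\Lambda\log\Lambda+\log T$. The bound is therefore $O(T+\Lambda\log\Lambda)$. □

When $\Lambda$ exceeds $L$, the factor $\log\Lambda$ can be too large. We then use the following lemma, proved in Appendix B.6.

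**Lemma 8.** (Joint readout) *Given any $n$ arms with arbitrary means, $O((n+\Lambda)\log(2n)/\Delta)$ queries suffice to output $n$ bits such that, with probability at least $1-\delta$, all low arms get $0$ and all high arms get $1$.*

### 4.3 Main Theorems

**Theorem 9.** (Correctness) *Algorithm 1 is $(\Delta,\delta)$-correct when run with the promise, and $\delta$-correct when run without it.*

*Proof of Theorem 9.* By symmetry, consider a negative model, with margin $\Delta$ if the promise is made. At least $K-L+1$ arms are low.

In the first branch of Verify, the simulated string has fewer than $L$ ones. So Verify accepts with probability at most $\varepsilon/2$. In the second branch, any $L$ distinct arms include a low arm. So Verify accepts with probability at most $\varepsilon/4$, whatever the search returns. Summing over $j$, Thread 1 answers with probability at most $\delta/4$.

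Thread 2 can only give the right answer. By Hoeffding's inequality, Thread 3 errs with probability at most $\sum_n\delta/(4n^2)<\delta/2$. It stops almost surely when no mean equals $\xi$. □

**Theorem 10.** (Query complexity) *Algorithm 1 satisfies*

$$\mathrm{cost}^+\le\begin{cases}C\,(B_L+\Lambda)/\Delta&\text{with the promise},\\ C\,(B_L+\Lambda\log(2L))/\Delta&\text{without it}.\end{cases}$$

*It simultaneously satisfies the same bounds for $\mathrm{cost}^-$, with $K-L+1$ in place of $L$. By Theorem 1 and Remark 1, all four bounds are optimal up to universal constants.*

*Proof of Theorem 10.* First consider Verify with $\varepsilon=\delta$. The cheaper of the two bit algorithms has $O(B_L)$ queries. With the promise, Theorem 4(a) bounds the cost by $O((B_L+\Lambda)/\Delta)$.

Without the promise and with $\Lambda\le L$, Theorem 4(b) gives $O((B_L+\Lambda\log L)/\Delta)$. With $\Lambda>L$, we have $B_L=\sqrt{KL}$. The search then costs $O(B_L/\Delta)$, and the readout costs $O(\Lambda\log(2L)/\Delta)$.

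The $j$-th call in Thread 1 has $\log(1/\varepsilon)=O(j\Lambda)$, so it costs $O(j)$ times the claimed bound. On a positive model with margin $\Delta$, every arm is low or high, and at least $L$ arms are high. Each call therefore accepts with probability at least $9/10$. Since $\sum_jj\,10^{-(j-1)}$ is finite, Thread 1 has the claimed expected cost. Interleaving multiplies it by at most three. □

**Remark 2.** (Unknown margin) *Without the promise, let the $j$-th call use margin $2^{-j}/10$ and error $\delta/(8j^2)$. The proof of Theorem 9 still applies. The $j$-th call costs $2^j$ times a factor that grows at most logarithmically in $j$. Once $2^{-j}/10\le\Delta$, each call for the true answer accepts with probability at least $9/10$. This version needs no knowledge of $\Delta$, and it meets the second upper bound with $\Lambda$ replaced throughout by $\Lambda+\log\log(1/\Delta)$.*

## 5 COMPARISON OF BOUNDS

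The table gives orders of $\mathrm{cost}^+$ for $L=K\ge6$ and constant $\Delta$. The task is to confirm that every arm is good.

| | $\delta=1/10$ | $\delta=e^{-\sqrt K}$ | $\delta=e^{-K}$ |
|---|---|---|---|
| Classical lower bound | $K$ | $K^{3/2}$ | $K^2$ |
| Earlier quantum algorithms, amplified (promise) | $\sqrt K$ | $K$ | $K^{3/2}$ |
| Quantum optimum with the promise | $\sqrt K$ | $K^{3/4}$ | $K$ |
| Quantum optimum without the promise | $\sqrt K$ | $K^{3/4}$ | $K\log K$ |

Dropping the promise costs only a constant factor in the first two columns, and an unbounded factor in the third. The third column also shows that the bound of Theorem 4(a) cannot hold in the setting of Theorem 4(b).

## 6 CONCLUSION

For thresholds in $[1/4,3/4]$, we have determined the worst-case quantum query complexity of classification bandits at a given margin, up to universal constants. The classical term $L\log(1/\delta)/\Delta^2$ becomes $\log(2L)\log(1/\delta)/\Delta$. A promised margin removes the remaining dependence of this term on $L$. We have not optimized constants or gate counts. Instance-wise bounds at finite $\delta$, for unequal gaps or for many more than $L$ good arms, are left for future work.

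# Supplementary Material

## A NOTATION

| symbol | definition |
|---|---|
| $\Lambda$ | $\log(1/\delta)$ |
| $B_L$ | $\sqrt{K\min\{L,K-L+1+\Lambda\}}$ |
| $\alpha$, $g$ | $\arcsin\sqrt\xi$ and $5\Delta/2$ |
| $P$ | acceptance function (Lemma 2) |
| $\varphi_i$ | angle of arm $i$ in the boosted oracle |
| $G(z)$ | transfer function of a circuit |
| $Y$, $\Gamma$ | output and query count of a sampler |
| $\mathsf Z$, $\mathsf X$ | Pauli matrices |
| $T_k$ | Chebyshev polynomial, $T_k(\cos t)=\cos kt$ |

## B LEMMAS

### B.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Cut the algorithm off after $\lfloor5\,\mathrm{cost}^+\rfloor$ queries, and accept if it has answered "positive". By Markov's inequality, this accepts a positive model with margin $\Delta$ with probability at least $1-1/5-\delta\ge0.7$. It accepts a negative model on which correctness is required with probability at most $\delta$.

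Take the majority of $r$ independent runs, and let $N$ be the total number of queries. For a large universal odd $r$, the first probability becomes at least $0.99$. The second becomes at most $(4\delta)^{r/2}\le\delta^2$.

After deferring measurements, the acceptance probability is $\|a(x)\|^2$. Here $a(x)$ is obtained from a unit vector by $N$ queries, fixed unitaries and a final projection. A rotation by a complex angle $w$ is entire in $w$ and has norm $e^{|\mathrm{Im}\,w|}$. The same holds for its inverse. Thus $P(z)=\langle a(\bar z),a(z)\rangle$ is entire and obeys the growth bound.

In case (b), the negative models form an open subset of $\mathbb R^K$, and those with no mean equal to $\xi$ are dense in it. By continuity, $P\le\delta^2$ on all of it. □

*Proof of Lemma 3.* The function $\zeta\mapsto P(x+\zeta y)e^{2\mathrm iN\|y\|_\infty\zeta}$ is bounded by $1$ on the upper half-plane and by $\delta^2$ on $[-1,1]$. This interval has harmonic measure $1/2$ at $\zeta=\mathrm i$. By the two-constants theorem, the modulus there is at most $\delta$. □

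### B.2 Lemmas: Tests and Smoothing Kernels

From now on, $O$ is the boosted oracle. The first lemma is the standard qubitization identity (Low and Chuang, 2019).

**Lemma 11.** *Let $H$ be a Hermitian unitary on an ancilla and a system. Put $M=\langle0|H|0\rangle$ and $W=(2|0\rangle\langle0|-I)H$, where $|0\rangle$ is the ancilla state. Then $(W+W^{-1})|0\rangle=2|0\rangle M$ and $\langle0|W^k|0\rangle=T_k(M)$.*

*Proof.* We have $W|0\rangle=2|0\rangle M-H|0\rangle$ and $W^{-1}|0\rangle=H|0\rangle$, which gives the first identity. Multiplying it by $\langle0|W^k$ gives the Chebyshev recurrence. □

Take $H=O_i^{-1}\mathsf ZO_i$, with $\mathsf Z$ on the reward qubit, and call the resulting operator $W_i$. Then $M=\cos2\varphi_i$. So $|0\rangle$ lies in the sum of the eigenspaces of $W_i$ with eigenvalues $e^{\pm2\mathrm i\varphi_i}$.

A *$k$-test* is the Hadamard test of $W_i^k$ on a fresh $|0\rangle$. It uses $2k$ queries and returns a sign with mean $\cos2k\varphi_i$. Only the reflections in $W_i$ are controlled by the test qubit, because $O_i^{-1}O_i=I$. All $2k$ queries are therefore switched on whatever the state of that qubit.

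The second lemma uses the classical construction of cutoffs by repeated convolution (Hörmander, 1983, Section 1.3). Write $\hat\nu(k)=\int\nu(t)e^{-\mathrm ikt}dt$ for $k\in\mathbb Z$.

**Lemma 12.** *Let $J,n\ge1$ be integers, $\eta=1/(4e\log(1+n))$ and $k_0=(J+J/n)/\eta$. There is an even probability density $\nu$ supported in $[-1/2,1/2]$ such that*

$$\sum_{|k|\le k_0}(1+|k|)e^{\eta|k|}|\hat\nu(k)|\le Ce^{J/n},\qquad\sum_{|k|>k_0}|\hat\nu(k)|\le Ce^{-J}.$$

*Proof.* Convolve three centered uniform densities of half-width $1/12$ with $J$ further ones of half-widths $w_j=e\eta/(j+J/n)$, $j=1,\dots,J$. Since $\sum_jw_j\le e\eta\log(1+n)=1/4$, the support is as claimed.

The Fourier factor $\sin(w_jk)/(w_jk)$ has modulus at most $1$. Its modulus is at most $1/e$ when $j+J/n\le\eta|k|$, and at least $\min\{J,\eta|k|-J/n\}-1$ indices $j$ satisfy this. Hence

$$|\hat\nu(k)|\le C(1+|k|)^{-3}\exp\left(-\min\{J,\;\eta|k|-J/n\}\right).$$

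Summing over the two ranges of $k$ gives the claim. □

### B.3 Proof of Lemma 5

We use the transducer construction of Belovs et al. (2024). Its usual implementation has a cost polynomial in $1/\varepsilon$. Here we use input and output clocks of different lengths, as in de la Vallée Poussin summation, so that only an exponentially small tail contributes to the error. Weighting transducer runs to gain precision has, we believe, also been used in Hamiltonian simulation, and we claim no priority for that idea.

*Proof of Lemma 5.* Write the circuit as $U_\ell QU_{\ell-1}\cdots QU_0$ on a space $\mathcal H$, where $Q$ is the query and the $U_r$ are oracle-independent. Let $\Pi$ project onto the subspace where the query is switched on. Replace $Q$ by $(I-\Pi)+z\Pi Q$, and expand the product as $\sum_kz^kF_k$. The coefficient $G_k$ of $G(z)$ is the ancilla-zero block of $F_k$.

Let $\mathcal S=(\Pi\mathcal H)^{\oplus\ell}$. On $\mathcal H\oplus\mathcal S$, let $E_r$ exchange $\Pi\mathcal H$ with the $r$-th summand of $\mathcal S$. Define the oracle-independent unitary

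$$U=U_\ell E_\ell U_{\ell-1}\cdots E_1U_0,$$

where each $U_r$ acts as the identity on $\mathcal S$.

This unitary takes a vector from the start of the circuit, or from just after its $r$-th query, and runs it forward. The part whose next switched-on query is number $r'$ is deposited in the $r'$-th summand. The part that meets no further switched-on query ends in $\mathcal H$.

Let $\hat Q$ apply $Q$ to every summand of $\mathcal S$. This takes one query. Grouping the terms of the expansion by their switched-on queries gives, in terms of the blocks of $U$,

$$F_0=U_{\mathcal{HH}},\qquad F_k=U_{\mathcal{HS}}\,\hat Q\,(U_{\mathcal{SS}}\hat Q)^{k-1}\,U_{\mathcal{SH}}\quad(k\ge1).$$

Take $4n$ copies $\mathcal H_0,\dots,\mathcal H_{4n-1}$ of $\mathcal H$ and one copy of $\mathcal S$. A new clock ancilla labels the summands of their direct sum. For $a=0,\dots,4n-1$, apply $U$ to $\mathcal H_a\oplus\mathcal S$ and then $\hat Q$ to $\mathcal S$. This uses $4n$ queries. The block from $\mathcal H_b$ to $\mathcal H_a$ is $F_{a-b}$ if $a\ge b$, and zero otherwise.

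Start the clock in the uniform superposition over $0\le b<n$. At the end, map the uniform superposition over $0\le a<4n$ to $|0\rangle$. The ancilla-zero block of this circuit is

$$S=\sum_k\omega_kG_k,\qquad\omega_k=\frac{\#\{0\le b<n:\ b+k<4n\}}{2n}.$$

We have $0\le\omega_k\le1/2$, and $\omega_k=1/2$ for $k\le3n$. Cauchy's estimate gives $\|G_k\|\le e^{\beta-\rho k}$. Hence

$$\|2S-G(1)\|\le\sum_{k>3n}e^{\beta-\rho k}\le\frac{e^{\beta-3\rho n}}\rho\le\varepsilon$$

for $n=\lceil(\beta+\log\frac1{\rho\varepsilon})/(3\rho)\rceil$. Thus $\|S-V/2\|\le\varepsilon$.

One round of oblivious amplitude amplification (Berry et al., 2015) uses the circuit twice and its inverse once, and has block $3S-4SS^\dagger S$. This expression equals $V$ at $S=V/2$, and it is $15$-Lipschitz on contractions. The total is $12n$ queries. □

### B.4 Proof of Lemma 6

*Proof of Lemma 6.* We begin with (b), which fixes $m$.

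*Case (b).* Take $\nu$ from Lemma 12 with $n=J$, so that $\eta=2\kappa$. On the circle $\mathbb R/2\pi\mathbb Z$, let

$$\gamma=\pi\,\mathbf1_{[\pi/2,\,3\pi/2]}*\nu.$$

This function is even, equals $0$ on $[0,\pi/8]$, and equals $\pi$ on $[7\pi/8,\pi]$. By (2), the Hermitian unitary

$$R_i=\cos\gamma(2\varphi_i)\,\mathsf Z+\sin\gamma(2\varphi_i)\,\mathsf X$$

takes the required values on low and high arms.

Let $\tilde\gamma$ be the Fourier sum of $\gamma$ over $|k|\le k_0$. For $f=\sum_kf_ke^{\mathrm ikt}$, define

$$\|f\|_\eta=\sum_k(1+|k|)e^{\eta|k|}|f_k|.$$

Lemma 12 gives $\|\tilde\gamma-\gamma\|_\infty\le Ce^{-J}$ and $\|\tilde\gamma\|_\eta\le C$. The norm $\|\cdot\|_\eta$ is submultiplicative, so $\cos\tilde\gamma$ and $\sin\tilde\gamma$ have norm at most $e^C$. Both are real and even. Therefore

$$\cos\tilde\gamma(t)=\sum_{k\ge0}a_k\cos kt,\qquad\sin\tilde\gamma(t)=\sum_{k\ge0}b_k\cos kt,$$

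with $\sum_k(1+k)e^{\eta k}(|a_k|+|b_k|)\le C_0$ for a universal $C_0\ge2$. Fix $m\equiv1\pmod4$ such that $\lambda=\sin\frac\pi{2m}\le1/C_0$.

The sampler does one of the following.

- With probability $\lambda|a_k|$, it runs a $k$-test and outputs the result times $\mathrm{sgn}(a_k)\mathsf Z$.
- With probability $\lambda|b_k|$, it runs a $k$-test and outputs the result times $\mathrm{sgn}(b_k)\mathsf X$.
- With the remaining probability, it outputs $\pm\mathsf Z$ with a fair sign.

Its mean is $\lambda(\cos\tilde\gamma(2\varphi_i)\,\mathsf Z+\sin\tilde\gamma(2\varphi_i)\,\mathsf X)$, which is within $Ce^{-J}$ of $\lambda R_i$. Since $e^s-1\le se^s$,

$$\mathbb E[e^{\kappa\Gamma}]-1=\lambda\sum_k(|a_k|+|b_k|)(e^{\eta k}-1)\le\lambda\eta C_0\le2\kappa.$$

To make the sampler finite, replace a tail of values of $k$ with total probability at most $e^{-J}$ by the fair sign. Both bounds in (3) persist.

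*Case (a).* This sampler is a Bernoulli factory (compare Nacu and Peres, 2005; Dale et al., 2015). Like Sherstov (2013), we obtain the sign function from the series of an inverse square root. Let

$$h(v)=\left(1+\sqrt{1-v}\right)^{-1/2}=\frac1{\sqrt2}\left(1-\frac{1-\sqrt{1-v}}2\right)^{-1/2}.$$

Both $(1-\sqrt{1-v})/2$ and $(1-u)^{-1/2}$ have nonnegative Taylor coefficients. Also $h(1)=1$. So $h$ is the generating function of a random nonnegative integer $\mathcal N$.

A $4$-test returns $-1$ with probability $v=\sin^24\varphi_i$. For a low or high arm, (2) gives $v\le1/2$ and $\sqrt{1-v}=\cos4\varphi_i$. Hence

$$h(v)=\frac1{\sqrt2\,|\cos2\varphi_i|}.$$

Draw $\min\{\mathcal N,J\}$ and run that many $4$-tests, stopping early at the first result $+1$. If a $+1$ occurs, output $\pm\mathsf Z$ with a fair sign. Otherwise, run a $1$-test and output its result times $\mathsf Z$.

No $+1$ occurs with probability $\mathbb E[v^{\min\{\mathcal N,J\}}]$, which is within $2^{-J}$ of $h(v)$. So the mean output is within $2^{-J}$ of $\mathrm{sgn}(\cos2\varphi_i)\,\mathsf Z/\sqrt2$. Run this construction with $2J$ in place of $J$, and replace the output by a fair sign with probability $1-\sqrt2\lambda$. This gives the first bound in (3).

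More than $t$ of the $4$-tests are run with probability at most $2^{-t}$, and each costs eight queries. Since $e^{1/2}<2$, we get $\mathbb E[e^{\Gamma/16}]\le C$, uniformly in $J$. This is the second bound in (3). □

### B.5 Proof of Lemma 7

*Proof of Lemma 7.* The circuit will be block diagonal in the index $i$, and will do nothing when $A$'s query control is off. It suffices to treat one arm.

Implement the sampler as a unitary $F$ on fresh ancillas. Each random choice and test result is kept in its own record register, which $F$ afterwards uses only as a control. Whether a query is switched on is a function of earlier records.

Thus $\Gamma$ is a diagonal operator on the records, and the factor $z$ attached to any query commutes with all later gates of $F$. With these factors inserted, $F$ becomes $z^\Gamma F$. Its reversed circuit becomes $F^\dagger z^\Gamma$.

Let $\hat Y$ apply the recorded output $Y$ to the arm's memory qubit. It is a Hermitian unitary that commutes with $\Gamma$. The circuit $F^\dagger\hat YF$ becomes $H(z)=F^\dagger z^{2\Gamma}\hat YF$, and so

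$$\langle0|H(z)^j|0\rangle=\mathbb E[z^{2j\Gamma}Y^j]. \tag{4}$$

Use $m$ copies of this circuit, separated by the ancilla reflection $2|0\rangle\langle0|-I$. By Lemma 11, $G_1(1)=T_m(\mathbb E[Y])$. Since $T_m$ is odd and $R_i^2=I$,

$$T_m(\lambda R_i)=T_m(\lambda)R_i=\cos\left(\tfrac{(m-1)\pi}2\right)R_i=R_i.$$

The fixed polynomial $T_m$ is Lipschitz on contractions, so (3) gives the first claim.

For the second claim, expand the $m-1$ reflections and apply (4). This writes $G_1(z)$ as a linear combination, with absolute coefficients summing to $3^{m-1}$, of products

$$\prod_r\mathbb E[z^{2m_r\Gamma}Y^{m_r}],\qquad\sum_rm_r=m.$$

Take independent copies $(\Gamma_r,Y_r)$ of $(\Gamma,Y)$. Each product equals $\mathbb E[z^{\Gamma'}Y']$, where $\Gamma'=\sum_r2m_r\Gamma_r$ and $Y'$ is unitary.

Let $|z|=e^{\kappa/(2m)}$ and $w=z/|z|$. By convexity of the exponential,

$$\left\|\mathbb E[(z^{\Gamma'}-w^{\Gamma'})Y']\right\|\le\mathbb E\left[e^{\kappa\sum_r(m_r/m)\Gamma_r}\right]-1\le\mathbb E[e^{\kappa\Gamma}]-1\le C\kappa.$$

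Finally, $G_1(w)$ is a block of a unitary, so it has norm at most $1$. Therefore $\|G_1(z)\|\le1+3^{m-1}C\kappa$. □

### B.6 Proof of Lemma 8

*Proof of Lemma 8.* Take $\nu$ from Lemma 12, with the given $n$ and with $J$ chosen below. We first describe an ideal measurement.

Give each arm a pointer in the state proportional to $\sum_k\hat\nu(k)|k\rangle$. Identifying $|k\rangle$ with $e^{\mathrm ikt}$, this is the wave function $\nu$ on the circle. Controlled on $k$, apply $W_i^k$ to a fresh $|0\rangle$. On the relevant eigenspaces of $W_i$, this translates the pointer by $\pm2\varphi_i$.

Output $1$ if the pointer's position lies in $[\pi/2,3\pi/2]$, and $0$ otherwise. Since $\pi/8+1/2<\pi/2$, this bit is right with certainty for every low or high arm.

Now restrict the joint initial state of the pointers to $\sum_i|k_i|\le N$, and normalize it. On this finite-dimensional subspace, $\bigotimes_iW_i^{k_i}$ can be applied with $2N$ boosted queries. In each of $N$ steps, the vector $k$ determines which arm's register, if any, is swapped into place to receive $W_i^{\pm1}$.

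It remains to bound the discarded weight. In the unrestricted state the $k_i$ are independent. Also $\mathbb P[k_i=k]\le|\hat\nu(k)|$, because $|\hat\nu(k)|\le\hat\nu(0)=1$. Separate the event that some $|k_i|$ exceeds $k_0$, and apply Markov's inequality to the rest. Lemma 12 gives

$$\mathbb P\left[\sum_i|k_i|>N\right]\le Cne^{-J}+\left(Ce^{J/n}\right)^ne^{-\eta N}.$$

Choose

$$J=\lceil\log(2Cn/\delta^2)\rceil,\qquad N=\left\lceil\frac{n\log C+J+\log(2/\delta^2)}\eta\right\rceil=O((n+\Lambda)\log(2n)).$$

The discarded weight is then at most $\delta^2$. The restricted state is within trace distance $\delta$ of the ideal one, so the error probability is at most $\delta$. Each boosted query costs $O(1/\Delta)$ original queries, which gives the stated bound. □
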